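# Ballooning Search Trees: The Optimal Rate of Progressive Widening

Claude

*Autonomous unpublished manuscript*

## Abstract

In Monte Carlo tree search with infinitely many actions, the actions at each state are proposed one at a time, and the planner decides how many to admit. This practice is called *progressive widening*. We determine the minimax exponent of the number of samples needed to estimate the optimal value within $\varepsilon$, for arbitrary state spaces and transition kernels. Suppose that the first $\Delta$-optimal action arrives after about $\Delta^{-p}$ proposals, with tail exponent $\beta$. Suppose also that the fraction of $\Delta$-optimal proposals is at most of order $\Delta^q$, where $q\le p$. For every fixed horizon $H$, we prove that the sample complexity is $\varepsilon^{-\kappa}$ up to logarithmic factors, where
$$\kappa=(H-1)(p-q)+\max\{2+p-q,\;p,\;1+1/\beta\}.$$
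Under the sampling hypothesis of Auger, Couëtoux and Teytaud, we obtain the exact order $\Theta(\varepsilon^{-2-pH})$. When $p=q$, the exponent does not depend on the horizon. We conclude with the discounted problem, whose complexity is polynomial if and only if $p=q$. For $p>q$ and discount $\gamma$, its logarithm is asymptotic to $(p-q)\ln^2(1/\varepsilon)/(2\ln(1/\gamma))$.

## 1 Introduction

In Monte Carlo planning, a planner uses a simulator of a Markov decision process (MDP) to estimate its optimal value. Sparse sampling [17] does this at a cost independent of the number of states, but it tries every action at every state it visits. When this is impossible, the usual remedy is progressive widening [7, 8, 9]. A heuristic or a sampler proposes actions in sequence, and the search admits more of them as more accuracy is required.

Auger, Couëtoux and Teytaud [1] proved that such a search is consistent on arbitrary state and action spaces. Their hypothesis is that each proposal is $\Delta$-optimal with probability at least $\theta\Delta^p$, and their convergence rate deteriorates with the depth. To our knowledge, the optimal rate has remained unknown beyond the one-step case of infinitely many-armed bandits [6]. Nor was it known when the deterioration can be avoided.

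An example shows why the answer is delicate. Suppose that at every state a proposal is $\Delta$-optimal with probability of order $\Delta$. Accuracy $\varepsilon$ seems to require $1/\varepsilon$ actions per state and $1/\varepsilon^2$ successors per action, for a total of $\varepsilon^{-3H}$. We show that about $\varepsilon^{-2}$ samples suffice. Now suppose only that the probability is *at least* of order $\Delta$, so that good actions may be even more plentiful. Then $\varepsilon^{-2-H}$ samples are necessary.

Our starting point is the ballooning bandit model of Ghalme, Dhamal, Jain, Gujar and Narahari [12], in which arms arrive over time. Those authors constrain the tail of the arrival time of the best arm, admit a prefix of the arms whose length is set by that tail, and split the regret into an internal and an external part. We apply this idea at every node of a search tree. The new difficulties are that each pull of an arm is itself a planning problem, and that rare late arrivals make the backed-up errors heavy-tailed.

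### 1.1 Motivation

Actions are commonly proposed in one of two ways. In continuous control, they are drawn independently from a sampler. No proposal is exactly optimal, and good ones arrive after a geometric waiting time.

In games, they are listed in the order given by a heuristic [7, 9]. The best move is usually near the top of the list, but in a small fraction of positions it is far down, and asking for the list again does not help. An assumption on arrival times covers both cases, because it does not require independent proposals.

### 1.2 Our Contributions

- We prove that every planner needs $\Omega(\varepsilon^{-\kappa})$ samples (Theorem 1).
- We propose an algorithm, BL-Plan, that matches this bound up to logarithmic factors (Theorem 2). It matches up to constants under the hypothesis of [1].
- We show that the exponent is independent of the horizon exactly when $p=q$. It is $\max\{2,p\}$ for regular samplers, and $\max\{2,1+1/\beta\}$ for rankings in which the best action has a sub-Pareto rank (Section 5.3).
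- We characterize when discounted planning is polynomial, and find the leading constant of the log-complexity when it is not (Theorem 3).

Section 2 defines the model. Section 3 introduces the assumptions and proves the lower bound. Section 4 collects tools, and Section 5 presents and analyzes the algorithm. Section 6 treats discounting and action selection. Sections 7 and 8 cover further related work and open questions.

## 2 The Model

An MDP has stages $1,\dots,H$, an initial distribution $\rho$, and a discount $\gamma$. Either $H<\infty$ and $\gamma=1$, or $H=\infty$ and $0<\gamma<1$. Theorems 1 and 2 concern the first case. The state and action spaces are arbitrary measurable spaces, and each state records its stage.

Given a pair $(s,a)$, the simulator returns a fresh sample of a reward $r\in[0,1]$ and a next state $s'$. The optimal values, which we assume measurable, are the bounded solution of
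$$Q(s,a)=\mathbb E[r+\gamma V(s')],\qquad V(s)=\sup_aQ(s,a),$$
with $V=0$ after stage $H$. The target is $J=\mathbb E_{s\sim\rho}V(s)$.

At a state $s$, the planner may open a stream of *proposals* $a_1,a_2,\dots$ and read it in order. The law of the stream depends only on $s$. Its terms may be dependent, or deterministic. Drawing an initial state, reading a proposal, and calling the simulator each cost one sample.

A planner is *$\varepsilon$-correct* on a class if, on every instance in it, its output is within $\varepsilon$ of $J$ with probability at least $3/4$. The sample complexity $n^\star(\varepsilon)$ is the least worst-case cost of such a planner. Taking medians raises the confidence to $1-\delta$ at a factor $O(\ln(1/\delta))$.

## 3 Lower Bound on Sample Complexity

Our lower bounds hold even if the planner knows the transitions and the proposal laws, and may query any pair. They use a standard change of measure [16] on trees with a hidden leaf, as in [5, 17].

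**Lemma 1.** *Let $\mathcal I_0,\dots,\mathcal I_M$ be instances whose rewards are Bernoulli, independent of the next state, with means in $[1/4,3/4]$. Suppose that $\mathcal I_i$ differs from $\mathcal I_0$ only in the mean rewards on a set $E_i$ of pairs, and by at most $\zeta$ there. Suppose that the $E_i$ are disjoint and that $J(\mathcal I_i)>J(\mathcal I_0)+2\varepsilon$ for $i\ge1$. Then a planner that is $\varepsilon$-correct on these instances has cost at least $3M/(32\zeta^2)$.*

*Proof.* The event that the output is at most $J(\mathcal I_0)+\varepsilon$ has probability at least $3/4$ under $\mathcal I_0$ and at most $1/4$ under $\mathcal I_i$. The relative entropy between the two transcripts is therefore at least $\frac12\ln3>\frac12$. By the chain rule it is at most $\frac{16}{3}\zeta^2\,\mathbb E_0T_i$, where $T_i$ counts the calls in $E_i$. Sum over $i$. ∎

Taking $H=1$ and $M$ actions, with $M$ arbitrarily large, shows that no finite bound holds without an assumption on arrivals.

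### 3.1 Arrival of a Good Action

A *node* is $\omega=(s,a_1,a_2,\dots)$, a state together with its stream. A *node law* is the law of $\omega$ when $s$ is drawn from $\rho$, or as the successor of a fixed pair. The *gap* of proposal $i$ is $V(s)-Q(s,a_i)$.

Let $X_\Delta$ be the index of the first proposal with gap at most $\Delta$. Let $N(k,\Delta)$ be the number of such proposals among the first $k$. Fix $0\le q\le p$ and $B\ge2$. We require every node law to satisfy the following tail condition for all $t>0$ and $\Delta\in(0,1]$, in one of two forms.

**Sub-Pareto tail ($0<\beta<\infty$):** $\ \mathbb P(X_\Delta>t\Delta^{-p})\le Bt^{-\beta}$.

**Sub-exponential tail ($\beta=\infty$):** $\ \mathbb P(X_\Delta>t\Delta^{-p})\le Be^{-t/B}$.

For $p=0$, these correspond to the two conditions of [12]. We also require every node law to satisfy the following for all $k\ge1$ and $t,\Delta>0$.

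**Limited crowding:** $\ \mathbb P\big(N(k,\Delta)>t(1+k\Delta^q)\big)\le Be^{-t/B}$.

This last condition always holds when $q=0$. From now on, $n^\star$ refers to the class defined by $(p,q,\beta,B)$, and we write
$$d=p-q,\qquad \kappa=(H-1)d+\max\{2+d,\;p,\;1+1/\beta\}.$$

The next claim shows that independent samplers belong to these classes when $B$ is large enough. It is proved in Appendix A.

**Claim 1.** *Suppose that, given $s$, the gaps are i.i.d. and $\theta\Delta^p\le\mathbb P(\mathrm{gap}\le\Delta\mid s)\le\theta'\Delta^q$ for $\Delta\in(0,1]$, where $\theta\le1\le\theta'$. Then*
$$\mathbb P(X_\Delta>t\Delta^{-p}\mid s)\le e^{1-\theta t},\qquad \mathbb P\big(N(k,\Delta)>t(1+k\Delta^q)\mid s\big)\le e^{2\theta'-t}.$$

### 3.2 The Lower Bound

**Theorem 1.** *There are $B_0=B_0(p,q,\beta)$ and $c=c(p,q,\beta,H)>0$ such that $n^\star(\varepsilon)\ge c\,\varepsilon^{-\kappa}$ whenever $B\ge B_0$ and $\varepsilon\le1/12$.*

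*Proof.* Step 1 builds a base instance. Step 2 identifies gap distributions that satisfy the assumptions. Step 3 hides an improvement in three ways, one for each term of the maximum in $\kappa$.

**Step 1.** Let $\varphi(y)=y^{1/q}$ on $[0,1]$, with $\varphi\equiv0$ if $q=0$. For uniform $y$ and $x>0$, we have $\mathbb P(\varphi(y)\le x)=\min\{1,x\}^q$.

Fix integers $f_1,\dots,f_H\ge1$. A state at stage $h$ is a string $(i_1,\dots,i_{h-1})$, starting from the empty string. An action is a pair $(i,y)\in[f_h]\times[0,1]$. It appends $i$ to the string and gives a Bernoulli reward with mean $\frac12-\frac14\varphi(y)$. Proposals are independent and uniform. Every gap in this instance is $\varphi(y)/4$.

**Step 2.** The following claim is also proved in Appendix A.

**Claim 2.** *Let $0<\alpha\le1/4$, let $(i,y)$ be uniform on $[f]\times[0,1]$, and fix $i^\star\in[f]$. Each of these gaps satisfies the hypothesis of Claim 1 with $\theta=2^{-p}$ and $\theta'=2+4^q$:*

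*(a) $\varphi(y)/4$;*

*(b) $\varphi(y)/4+\alpha\mathbf 1\{i\ne i^\star\}$, when $f\le\alpha^{-d}$;*

*(c) $\alpha\varphi(y)$ if $i=i^\star$ and $\alpha+\varphi(y)/4$ otherwise, when $f=\lfloor\alpha^{-p}\rfloor$.*

Set $W=\lfloor1/(12\varepsilon)\rfloor$ and $\alpha=1/(4W)\in[3\varepsilon,6\varepsilon]$. Take $f_h=f:=\lfloor\alpha^{-d}\rfloor$ for $h<H$.

Each alternative below changes rewards only at stage $H$, and raises by $\alpha$ the expected value reached by one string $(i_1,\dots,i_{H-1})$. Thus $J$ rises by $\alpha>2\varepsilon$. The proper prefixes of that string have gaps of type (b), and all other states before stage $H$ have gaps of type (a). Only stage $H$ remains to be checked.

**Step 3.** We apply Lemma 1 to three families.

*A small improvement.* Take $f_H=f$. Choose a stage-$H$ state and an index $i^\star$, and add $\alpha$ to the means of its actions $(i^\star,\cdot)$. Its gaps have type (b). Here $M=f^H$ and $\zeta=\alpha$, which gives $\Omega(\varepsilon^{-Hd-2})$.

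*A rare action.* Take $f_H=\lfloor\alpha^{-p}\rfloor$. At one stage-$H$ state, change the mean of $(i^\star,y)$ to $\frac12+\alpha-\alpha\varphi(y)$. Its gaps have type (c). Here $M=f^{H-1}f_H$ and $\zeta=1/2$, which gives $\Omega(\varepsilon^{-(H-1)d-p})$.

*A late arrival, for $\beta<\infty$.* Modify the base instance so that, on entry to stage $H$, the state receives an independent uniform label from $[W]$. At that stage, let the actions be $\mathbb N\times[0,1]$, with the same reward formula. Let the $j$-th proposal be $(j,y_j)$, where the $y_j$ are independent and uniform. An alternative marks one labelled state and one $j^\star\le W^{1/\beta}$, and gives the actions $(j^\star,\cdot)$ mean $3/4$ there. The expected gain is $1/(4W)=\alpha$.

Unmarked stage-$H$ states have gaps of type (a). At the marked state, $X_\Delta\le W^{1/\beta}$. This state contributes to $\mathbb P(X_\Delta>t\Delta^{-p})$ only if $t<W^{1/\beta}$, and then it contributes at most $1/W<t^{-\beta}$. Also, $N(k,\Delta)$ exceeds its value in the base instance by at most one, so its tail bound grows by at most a factor $e$. Both assumptions therefore hold for large $B$. Here $M=f^{H-1}W\lfloor W^{1/\beta}\rfloor$ and $\zeta=1/2$, which gives $\Omega(\varepsilon^{-(H-1)d-1-1/\beta})$.

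The largest of the three exponents is $\kappa$. ∎

## 4 Preliminaries

### 4.1 Normalization and Moments

Divide all rewards by $R=H$ in the finite case, or by $R=1/(\gamma(1-\gamma))$ in the discounted case. All values then lie in $[0,\gamma]$. The assumptions continue to hold with $BR^q$ in place of $B$, and we rename this constant $B$.

Add a pair $(s_0,a_0)$ at stage $0$, with zero reward and successor law $\rho$, so that $Q(s_0,a_0)=\gamma J$. These conventions change the target accuracy by a constant factor.

Put
$$b=\min\{\beta,1\},\qquad \nu=1+b\in(1,2],\qquad \sigma=\nu/b=\max\{2,1+1/\beta\}.$$
Since $Be^{-t/B}\le B^2/t$, either tail condition implies
$$\mathbb P(X_\Delta>t\Delta^{-p})\le B^2t^{-b}\qquad(t\ge1).\tag{1}$$
We use the inequality of von Bahr and Esseen [23]: for independent centered $Y_i$ and $1\le\nu\le2$,
$$\mathbb E\Big|\sum_iY_i\Big|^\nu\le2\sum_i\mathbb E|Y_i|^\nu.\tag{2}$$

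### 4.2 Eliminating Actions

Our main routine, $\mathsf{Est}(s,a,\varepsilon)$, estimates $Q(s,a)$. We say that it has *price $(K,g)$ above $u$* at a stage if the following holds for every pair at that stage and every positive $\varepsilon\ge u$: it costs at most $K\varepsilon^{-g}$, and its error is at most $\varepsilon$ with probability at least $3/4$.

For $\delta\le1/4$, let $\mathsf{Boost}(s,a,\varepsilon,\delta)$ be the median of $n$ independent runs of $\mathsf{Est}$, where $n$ is the least odd integer with $n\ge8\ln(1/\delta)$. By Hoeffding's inequality, its error exceeds $\varepsilon$ with probability at most $\delta$. It costs at most $10K\varepsilon^{-g}\ln(1/\delta)$.

For a finite set $S$ of proposal indices at a node, $\mathsf{Cut}(S,m,\Delta,\delta)$ returns $S$ if $|S|\le m$. Otherwise it computes $\mathsf{Boost}\big(s,a_i,\Delta,\delta m/(2|S|)\big)$ for each $i\in S$, and keeps the $m$ indices with the largest estimates. This step comes from median elimination and sequential halving [11, 15].

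**Lemma 2.** *Fix the node and $S$, and let $x^\star=\max_{i\in S}Q(s,a_i)$. Assume price $(K,g)$ above $\Delta$. With probability at least $1-2\delta$, both of the following hold:*

*(i) some retained action has value at least $x^\star-2\Delta$;*

*(ii) if at most $m/2$ members of $S$ have value at least $x^\star-2\Delta$, an action of value $x^\star$ is retained.*

*If $|S|>m$, the cost is at most $10K\Delta^{-g}|S|\ln\frac{2|S|}{\delta m}$.*

*Proof.* Assume $|S|>m$ and fix a best member. Its estimate is inaccurate with probability at most $\delta$. By Markov's inequality, the probability that at least $m/2$ estimates are inaccurate is also at most $\delta$.

Exclude both events. If the best member is dropped, all $m$ retained estimates are at least $x^\star-\Delta$. More than $m/2$ of them are accurate, so more than $m/2$ retained actions have value at least $x^\star-2\Delta$. This gives (i) and (ii). The cost is that of $|S|$ calls to $\mathsf{Boost}$. ∎

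## 5 The BL-Plan Algorithm and Complexity Analysis

### 5.1 The BL-Plan Algorithm

BL-Plan calls $\mathsf{Est}$ at $(s_0,a_0)$. It has three mutually recursive routines. $\mathsf{Widen}$ solves the ballooning bandit at one node. $\mathsf{Refine}$ combines wide, coarse searches with narrower, accurate ones, so that a failure of an accurate search does little damage. $\mathsf{Est}$ averages over successors by multilevel Monte Carlo [13].

Fix $\xi\in(0,1]$, and define
$$\lambda=(\gamma+36\xi)(1+6\xi)(1+3\xi),\qquad \delta_i=\frac{(\xi2^{-i})^\nu}{(i+2)^2}\quad(i\ge0).$$
For finite $H$, we take $\xi=1$ and $D=\lceil2^{\kappa+2}\rceil$.

---

**Algorithm 1: BL-Plan**

$\mathsf{Est}(s,a,\varepsilon)$:

1. If $\varepsilon\ge\gamma$, return $0$. Otherwise, if $s$ is at stage $H$, return the average of $\lceil\varepsilon^{-2}\rceil$ rewards.
2. Set $u=\varepsilon/\lambda$, $L=\lceil\log_2(1/u)\rceil$, $\Delta_l=2^{L-l}u$ and $r_l=(1+3\xi)\Delta_l$.
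3. Let $\hat r$ be the average of $\lceil(\xi u)^{-2}\rceil$ rewards at $(s,a)$.
4. For $l=1,\dots,L$, draw $n_l=\lceil\delta_{L-l}^{-1/b}\rceil$ fresh successor nodes $\omega$. Let $M_l$ be their average of $\mathsf{Refine}(\omega,l)-\mathsf{Refine}(\omega,l-1)$.
5. Return $\hat r+\gamma\sum_lM_l$.

$\mathsf{Refine}(\omega,l)$, using the caller's $\Delta_j$ and $r_j$:

1. Set $z_0=0$.
2. For $j=1,\dots,l$, let $z_j$ be the projection of $\mathsf{Widen}(\omega,\Delta_j,\delta_{l-j}/10)$ onto $[z_{j-1}-r_{j-1},\,z_{j-1}+r_{j-1}]$.
3. Return $z_l$.

$\mathsf{Widen}(\omega,\Delta,\delta)$, where $\omega=(s,a_1,a_2,\dots)$:

1. Admit the first $k=\lceil(B^2/\delta)^{1/b}(\xi\Delta)^{-p}\rceil$ proposals, and set $S=[k]$.
2. For $j=\lfloor\log_2(1/\Delta)\rfloor,\dots,1,0$, set $S\leftarrow\mathsf{Cut}(S,m_j,2^j\Delta,2^{-j}\delta)$, where
$$t_j=B\ln(2^jB/\delta),\qquad m_j=\big\lceil2t_j\big(1+k(3\cdot2^j\Delta)^q\big)\big\rceil.$$
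3. Only if $H<\infty$: for $i=1,2,\dots$, while $|S|>1$, set $S\leftarrow\mathsf{Cut}(S,\lceil|S|/D\rceil,2^{-i}\xi\Delta,2^{-i}\delta)$.
4. Return $\max_{i\in S}\mathsf{Boost}(s,a_i,\Delta,\delta/|S|)$.

---

### 5.2 Complexity Analysis of BL-Plan

Fix a call to $\mathsf{Est}$ that reaches its step 2. Since $\varepsilon<\gamma<\lambda$, we have $u<1$. Hence $\Delta_0\in[1,2)$, and $u\le\Delta_l<1$ for $1\le l\le L$.

In Lemmas 3–5 we assume that the next stage has price $(K,g)$ above $u$, and above $0$ if $H<\infty$. We also assume that, for some $\eta\in(0,1]$,
$$K\ge1,\qquad q+\eta\le g\le\bar g,\qquad G:=g+d\ge\sigma+\eta.\tag{3}$$
The cap $\bar g$ and a factor $\Lambda$ are defined by
$$(\bar g,\Lambda)=\begin{cases}(\kappa+1,\;1)&\text{if }H<\infty,\\ \big(\max\{q,\sigma\}+1,\;1+d\ln(1/u)\big)&\text{if }H=\infty.\end{cases}$$
The letter $C$ denotes constants, at least $1$, that depend only on $p,q,\beta,B,\gamma,\xi,H$. Probabilities include the draw of the successor node $\omega$, and $v$ denotes the value of its state.

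We begin with the decomposition into external and internal error.

**Lemma 3.** *For $u\le\Delta<1$ and $\delta\le1/40$,*
$$\mathbb P\big(|\mathsf{Widen}(\omega,\Delta,\delta)-v|>(1+3\xi)\Delta\big)\le10\delta,$$
*and the cost is at most $C\eta^{-3}\Lambda K\Delta^{-G}\delta^{-1/b}\ln^2(1/\delta)$.*

*Proof.* Let $x^\star$ be the best value among the admitted actions.

*External error.* By (1), we have $v-x^\star\le\xi\Delta$, except with probability $\delta$.

*Internal error.* By limited crowding, $N(k,3\cdot2^j\Delta)\le m_j/2$ for all $j\ge0$, except with probability $\sum_j2^{-j}\delta=2\delta$. On these events, an admitted action within $2\cdot2^j\Delta$ of $x^\star$ has gap at most $3\cdot2^j\Delta$, so there are at most $m_j/2$ such actions. By Lemma 2(ii), an action of value $x^\star$ survives step 2, except with a further probability $4\delta$.

By Lemma 2(i), step 3 loses at most $\sum_{i\ge1}2\cdot2^{-i}\xi\Delta=2\xi\Delta$, except with probability $2\delta$. Step 4 has error at most $\Delta$, except with probability $\delta$. Adding the errors and the probabilities proves the first assertion.

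*Cost.* Put $\ell=\ln(1/\delta)$ and $w=k\Delta^q$. Then
$$1\le w\le C\Delta^{-d}\delta^{-1/b},\qquad C^{-1}\le\frac{m_j}{(j+\ell)2^{jq}w}\le C.\tag{4}$$
Step 1 costs $k=w\Delta^{-q}\le Kw\Delta^{-g}$.

On entry to round $j$ of step 2, we have $|S|\le m_{j+1}\le Cm_j$. This includes the first round, where $2^{j+1}\Delta>1$ and so $m_{j+1}\ge k$. By Lemma 2 and (3), step 2 costs at most
$$CKw\Delta^{-g}\sum_{j\ge0}(j+\ell)^22^{-(g-q)j}\le C\eta^{-3}\ell^2Kw\Delta^{-g}.$$

If $H<\infty$, round $i$ of step 3 starts with at most $\lceil m_0D^{1-i}\rceil$ actions. It is run only if at least two remain, so it starts with at most $2m_0D^{1-i}$. Since $D\ge2^{g+1}$, it costs at most $CKm_0\Delta^{-g}2^{-i}(i+\ell)$. One action enters step 4. Steps 3 and 4 therefore cost at most $C\ell^2Kw\Delta^{-g}$.

If $H=\infty$, step 4 costs at most $10Km_0\Delta^{-g}\ln(m_0/\delta)$. By (4), $\ln(m_0/\delta)\le C\ell\Lambda$, so this is at most $C\Lambda\ell^2Kw\Delta^{-g}$.

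Substituting the bound on $w$ from (4) completes the proof. ∎

The factor $\delta^{-1/b}$ makes high confidence expensive. $\mathsf{Refine}$ asks for it only at coarse accuracies, where estimates are cheap.

**Lemma 4.** *Let $Z_l=\mathsf{Refine}(\omega,l)$ and $e_l=(1+6\xi)r_l$. For $0\le l\le L$, we have $\|Z_l-v\|_{L^\nu}\le e_l$, and the cost is at most $C\eta^{-C}\Lambda K\Delta_l^{-G}$.*

*Proof.* Call round $j$ *good* if its $\mathsf{Widen}$ output is within $r_j$ of $v$. By Lemma 3, it is bad with probability at most $\delta_{l-j}$.

Initially $|z_0-v|\le1\le r_0$. If $|z_{j-1}-v|\le r_{j-1}$, then $v$ lies in the projection interval, and projecting cannot increase the error. Thus $|z_j-v|\le r_j$ as long as all rounds are good.

Let $F_j$ be the event that $j$ is the first bad round. On $F_j$,
$$|z_l-v|\le r_{j-1}+\sum_{i=j}^lr_{i-1}\le6r_j.$$
The $F_j$ are disjoint, $r_j=2^{l-j}r_l$, and $\sum_{i\ge0}(i+2)^{-2}<2/3$. Therefore
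$$\|Z_l-v\|_{L^\nu}\le r_l+\Big(\sum_{j=1}^l\delta_{l-j}(6r_j)^\nu\Big)^{1/\nu}\le r_l+6\xi r_l.$$

For the cost, note that
$$\delta_i^{-1/b}=\xi^{-\sigma}2^{\sigma i}(i+2)^{2/b}.\tag{5}$$
Summing Lemma 3 over $i=l-j$ gives at most
$$C\eta^{-3}\Lambda K\Delta_l^{-G}\sum_{i\ge0}(i+2)^{2+2/b}2^{-(G-\sigma)i}.$$
Since $G-\sigma\ge\eta$, the series is at most $C\eta^{-C}$. ∎

**Lemma 5.** *With probability at least $3/4$, $\mathsf{Est}(s,a,\varepsilon)$ has error at most $\varepsilon=\lambda u$. Its cost is at most $C\eta^{-C}\Lambda Ku^{-G}$.*

*Proof.* Let $\hat v=\sum_lM_l$. The expectations telescope and $Z_0=0$, so $\mathbb E\hat v=\mathbb EZ_L$. By Lemma 4, $|\mathbb E\hat v-\mathbb Ev|\le e_L$.

A centered copy of $Z_l-Z_{l-1}$ has $L^\nu$ norm at most $2(e_l+e_{l-1})=6e_l$. Copies at different nodes are independent, and $n_l^{1-\nu}=n_l^{-b}\le\delta_{L-l}$. By (2),
$$\mathbb E|\hat v-\mathbb E\hat v|^\nu\le2\sum_{l=1}^L\delta_{L-l}(6e_l)^\nu\le\tfrac43(6\xi e_L)^\nu\le(8\xi e_L)^\nu.$$
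Also $\mathbb E|\hat r-\mathbb E\hat r|\le\xi u\le\xi e_L$. By Markov's inequality, the two absolute deviations sum to at most $36\xi e_L$ with probability at least $3/4$. The total error is then at most $(\gamma+36\xi)e_L=\lambda u$.

Step 3 costs at most $Cu^{-2}\le Cu^{-G}$. By Lemma 4, (5) and $n_l\le2\delta_{L-l}^{-1/b}$, step 4 costs at most
$$C\eta^{-C}\Lambda Ku^{-G}\sum_{i\ge0}(i+2)^{2/b}2^{-(G-\sigma)i}.$$
This series is again at most $C\eta^{-C}$. ∎

Each stage thus adds only $d=p-q$ to the exponent.

**Theorem 2.** *Fix $H<\infty$ and $p,q,\beta,B$. BL-Plan gives*
$$n^\star(\varepsilon)\le C\,\varepsilon^{-\kappa}\ln^C(e/\varepsilon)\qquad(0<\varepsilon<1).$$
*If $q<\min\{p,2\}$ and $1/\beta<1+p-q$, it gives $n^\star(\varepsilon)\le C\varepsilon^{-\kappa}$.*

*Proof.* By Chebyshev's inequality, stage $H$ has price $(2,g)$ above $0$ for every $g\ge2$. By Lemma 5, a price $(K,g)$ satisfying (3) at one stage gives the price $(C\eta^{-C}K,\,g+d)$ above $0$ at the preceding stage.

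**Case 1 (general parameters).** Let $g_\star=\max\{2,q,\sigma-d\}$, so that $\kappa=g_\star+Hd$. Start from $g=g_\star+\eta$. Then (3) holds in each of the $H$ applications of Lemma 5, and the cost at stage $0$ is at most $2(C\eta^{-C})^H\varepsilon^{-\kappa-\eta}$. The algorithm does not use $\eta$, so we may take $\eta=1/\ln(e/\varepsilon)$. Then $\varepsilon^{-\eta}\le e$.

**Case 2 (the strict inequalities hold).** Start from $g=2$, and use the constant $\eta=\min\{1,\,2-q,\,2+d-\sigma\}>0$. The cost at stage $0$ is $O(\varepsilon^{-2-Hd})$, and $2+Hd=\kappa$.

In both cases, undoing the normalization of Section 4.1 changes only the constants. ∎

### 5.3 Important Observations

Theorems 1 and 2 specialize as follows, with $B$ sufficiently large.

**Observation 1 (the hypothesis of [1]).** *For i.i.d. proposals that are $\Delta$-optimal with probability at least $\theta\Delta^p$, where $p>0$ and $0<\theta\le2^{-p}$, the sample complexity is $\Theta(\varepsilon^{-2-pH})$.*

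Claim 1 applies with $q=0$ and $\beta=\infty$, so the upper bound has no logarithm. It holds for every $\theta>0$. The first family in Theorem 1 has i.i.d. proposals and gives the lower bound. Equivalently, the optimal error with $n$ samples has order $n^{-1/(2+pH)}$.

**Observation 2 (regular samplers).** *For $p=q$ and $\beta=\infty$, the exponent is $\max\{2,p\}$ at every horizon.*

This equals the exponent for simple regret in a single infinitely many-armed bandit [6]. For example, let proposals be uniform on $[0,1]^m$. Suppose that the gap of $a$ is comparable to $\|a-a^\star(s)\|^2$, uniformly in $s$. Then $p=q=m/2$. For $m\le4$, planning has the same exponent as estimating one mean, with no regularity assumed in the state.

**Observation 3 (fixed rankings).** *If the rank of the best action has a sub-Pareto tail with exponent $\beta$ under every node law, the minimax exponent is $\max\{2,1+1/\beta\}$ at every horizon.*

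This is the case $p=q=0$. In the lower bound, the coordinate $y$ is then irrelevant and can be dropped, which leaves deterministic rankings.

## 6 Extensions

### 6.1 Discounted Infinite Horizon

Truncating the horizon changes the gaps and need not preserve our assumptions. We instead use the fact that, without step 3 of $\mathsf{Widen}$, every recursive call has tolerance at least $\varepsilon/\lambda$. For small $\xi$ we have $\lambda<1$, so the recursion stops by itself.

**Theorem 3.** *Let $H=\infty$ and $0<\gamma<1$. If $p=q$, then $n^\star(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$, for every $\beta>0$. If $p>q$ and $B\ge B_0$, then*
$$\lim_{\varepsilon\to0}\frac{\ln n^\star(\varepsilon)}{\ln^2(1/\varepsilon)}=\frac{p-q}{2\ln(1/\gamma)}.$$

*Proof.* **Upper bound.** Fix $\xi$ with $\lambda<1$. Take $g=\bar g$, $\eta=1$ and $u_n=\gamma\lambda^n$. We show by induction that all stages have price $(K_n,g)$ above $u_n$, where
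$$K_0=1,\qquad K_{n+1}=C\big(1+d\ln(1/u_n)\big)u_n^{-d}K_n.$$
For $\varepsilon\ge u_0=\gamma$, the output $0$ is accurate and costs nothing. For $u_{n+1}\le\varepsilon<\gamma$, the tolerance $u=\varepsilon/\lambda$ is at least $u_n$ and at least $\varepsilon$. Lemma 5 applies, and $u^{-G}\le u_n^{-d}\varepsilon^{-g}$ completes the induction.

It suffices to take $n=\ln(1/\varepsilon)/\ln(1/\lambda)+O(1)$. If $d=0$, then $K_n=C^n$ is polynomial in $1/\varepsilon$. If $d>0$, then
$$\ln K_n=\tfrac12dn^2\ln(1/\lambda)+O(n\ln n).$$
The limit superior in the theorem is therefore at most $d/(2\ln(1/\lambda))$. Now let $\xi\to0$, so that $\lambda\to\gamma$.

**Lower bound.** Let $T$ be the largest integer with $\gamma^{T-1}/4>2\varepsilon$, and put $\alpha_h=\gamma^{T-h}/4$. Use the base instance of Theorem 1 with $f_h=\lfloor\alpha_h^{-d}\rfloor$ for $h\le T$, and $f_h=1$ afterwards.

An alternative adds $1/4$ to the means of the actions $(i^\star,\cdot)$ at one stage-$T$ state. Along the path to that state, the gaps at stage $h$ have type (b) with $\alpha=\alpha_h$. All other gaps have type (a). Hence the assumptions hold, and $J$ rises by $\alpha_1>2\varepsilon$.

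Lemma 1 applies with $\zeta=1/4$ and
$$M=\prod_{h\le T}f_h\ge2^{-T}\gamma^{-dT(T-1)/2}.$$
Since $T=\ln(1/\varepsilon)/\ln(1/\gamma)+O(1)$, the matching limit inferior follows. ∎

### 6.2 Recommending an Action

For finite $H$, run $\mathsf{Widen}(\omega,\Delta,1/40)$ at an initial node and return the surviving action. By the proof of Lemma 3, its normalized gap is at most $3\Delta$ with probability at least $3/4$. Lemma 3 and the stage-1 price from Theorem 2 show that the cost obeys the bounds of that theorem. Thus the same order of samples suffices to recommend an $\varepsilon$-optimal first action.

## 7 Additional Related Work

The closest earlier result is that of Auger et al. [1], whose polynomial rate has an exponent inversely proportional to the depth. We recall it as $n^{-1/(10H)}$, although we have not rechecked this constant. Observation 1 shows that a valid exponent must also depend on $p$. In particular, an error bound of that form cannot hold for $p\ge10$.

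Other analyses of continuous-action search use the geometry of the action space. These include POLY-HOOT [21], its counterpart for stochastic transitions [10], and Voronoi progressive widening [20]. They give upper bounds under smoothness conditions. Graph sparse sampling [19] shares successor states between actions under an overlap condition on the transitions.

For finitely many actions, TrailBlazer [14] has problem-dependent guarantees. Beck et al. [2] introduced recursive multilevel estimation for Bellman equations and proved a polynomial bound, whose exponent grows with the number of actions. Our use of multilevel differences follows theirs. Belomestny [3] finds exact exponents for finite action sets under continuity conditions on the transitions. Meunier et al. [22] obtain polynomial complexity on general action spaces for the entropy-regularized value. Theorem 3 concerns the unregularized value.

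Polynomial conditions on a reservoir of arms, and subsampling from it, go back to [4, 24]. Multilevel estimates governed by an exponent between one and two also appear in [18].

## 8 Discussion and Future Work

We determined the minimax exponent of planning with progressively arriving actions. Scarcity of good actions and a heavy arrival tail each enter the exponent only once. The term that accumulates with depth is $p-q$, which measures how many nearly indistinguishable actions can surround a better one.

Several questions remain. We have not optimized the dependence of the constants on $H$, nor the logarithmic factors outside the second case of Theorem 2. In the discounted case with $p=q$, the degree of the polynomial is undetermined. BL-Plan also uses the parameters $p,q,\beta,B$, and the cost of adapting to them is unknown. Finally, our results are theoretical, and we have not tested the algorithm experimentally.

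## Appendix A: Omitted Proofs

*Proof of Claim 1.* Condition on $s$, and let $\mu=\mathbb P(\mathrm{gap}\le\Delta)$. For $\Delta\le1$,
$$\mathbb P(X_\Delta>t\Delta^{-p})=(1-\mu)^{\lfloor t\Delta^{-p}\rfloor}\le\exp\big(-\theta\Delta^p(t\Delta^{-p}-1)\big)\le e^{1-\theta t}.$$
The bound $\mu\le\theta'\Delta^q$ also holds for $\Delta>1$, since $\theta'\ge1$. Put $x=1+k\Delta^q\ge1$. The count $N=N(k,\Delta)$ is binomial, so
$$\mathbb Ee^{N/x}\le\exp\big(k\mu(e^{1/x}-1)\big)\le e^{2k\mu/x}\le e^{2\theta'}.$$
Markov's inequality gives the second assertion. ∎

*Proof of Claim 2.* Let $\mu=\mathbb P(\mathrm{gap}\le\Delta)$, where $0<\Delta\le1$.

(a) Here $\mu=\min\{1,4\Delta\}^q$, which lies between $\Delta^p$ and $4^q\Delta^q$.

(b) The upper bound follows from (a). If $\Delta\ge2\alpha$, every action with $\varphi(y)\le2\Delta$ qualifies, so $\mu\ge\Delta^q\ge\Delta^p$. If $\Delta<2\alpha$, the actions with $i=i^\star$ give $\mu\ge\Delta^q/f\ge\alpha^d\Delta^q\ge2^{-p}\Delta^p$.

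(c) We have $\alpha^p\le1/f\le2\alpha^p$. If $\Delta<\alpha$, then $\mu=(\Delta/\alpha)^q/f$. This lies between $\alpha^d\Delta^q\ge\Delta^p$ and $2\Delta^q$.

If $\Delta\ge\alpha$, then $\mu\le1/f+(4\Delta)^q\le(2+4^q)\Delta^q$. For $\alpha\le\Delta<2\alpha$, we have $\mu\ge1/f\ge2^{-p}\Delta^p$. For $\Delta\ge2\alpha$, every action with $\varphi(y)\le2\Delta$ qualifies, so $\mu\ge\Delta^p$. ∎
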